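# Global MAP estimation for sparsity-promoting Bayesian linear inverse problems with unknown noise variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative alternating sequential (IAS) algorithm approximates maximum a posteriori (MAP) estimates in conditionally Gaussian models with generalized gamma hyper-priors. For unknown noise variances, Lindbloom, Glaubitz, and Gelb proved convexity and convergence to the MAP estimate under a condition that excludes the usual inverse gamma noise hyper-prior. We strengthen their results in two ways. (1) Exact convexity conditions: We replace their sufficient conditions by necessary and sufficient ones. (2) Global optimality without convexity: If the sparsity hyper-prior is in the convex range, then for *every* noise hyper-prior for which IAS is well defined, an explicit initialization makes IAS converge to an $\varepsilon$-global minimizer. The limit is an exact MAP estimate once $\varepsilon$ is small enough. The initialization costs $\mathcal O(\log(1/\varepsilon))$ least squares solves, with an explicit constant that is independent of the number of unknowns and of all condition numbers. Under standard complexity assumptions, the dependence on the gamma shape parameter is optimal and the restriction on the sparsity hyper-prior is necessary.

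**Key words.** Bayesian inverse problems, generalized gamma hyper-priors, unknown noise variance, convexity, global optimization

**AMS subject classifications.** 62F15, 65F22, 65K10, 68Q25, 90C26

## 1. Introduction

Many problems in signal and image recovery take the form
$$\mathbf y=F\mathbf x+\mathbf e,$$
where $F\in\mathbb R^{M\times N}$ is known, $\mathbf e$ is Gaussian noise, and $R\mathbf x$ is expected to be sparse for a given $R\in\mathbb R^{K\times N}$. Hierarchical models express this expectation by giving each entry of $R\mathbf x$ its own variance, drawn from a generalized gamma distribution with exponent $r$. The IAS algorithm seeks the MAP estimate by minimizing the negative log-posterior over one block of variables at a time. For known noise variance, its convexity and convergence theory is developed in [2, 3, 17].

Lindbloom, Glaubitz, and Gelb [8] extended this framework to transforms with nontrivial kernels and to a random noise variance, whose hyper-prior has exponent $\tilde r$. Their guarantee of global optimality needs $r,\tilde r\ge1$, together with a lower bound on the noise shape parameter that grows linearly with $M$. The uninformative hyper-prior used in their experiments has $\tilde r=-1$. In this case they show only that limit points are stationary, and they observe that poor initializations lead to poor variance estimates. Indeed, an independent prior on the noise variance can make even the Bayesian lasso posterior bimodal [16]. Hybrid and path-following solvers [1, 19] are designed to avoid poor local minima, but do not guarantee a global one.

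A natural remedy is to search over the noise variance, which amounts to exploring a regularization path. Exact $\ell_1$ paths can have exponentially many pieces [9]. Grid methods reach accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-1/2})$ convex subproblems [6, 9, 13], as in quadratic programming with one negative eigenvalue [20]. Exact optimization with a single nonconvex direction is NP-hard in general [10, 15]. Closest to our approach, Dong, Grigas, and Gupta [5] approximate analytic solution paths of smooth, strongly convex problems in $\mathcal O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ stochastic gradient steps. Their constants depend on the condition number and on the domain of analyticity, which is left unquantified.

### Arbitrary noise hyper-priors

Our main result, Theorem 3.2, gives global optimality for $r\ge1$ with no convexity requirement on the noise hyper-prior. Consider, for example, a gamma sparsity hyper-prior of shape $3/2+\eta$ and the uninformative noise hyper-prior of scale $\tilde\vartheta$. Then
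$$\mathcal O\Big(\sqrt{1+M/\eta}\;\log\big(2+\|\mathbf y\|^2/\tilde\vartheta\big)\,\log(2+\eta/\varepsilon)\Big)\tag{1.1}$$
least squares solves produce an initialization from which IAS converges to an $\varepsilon$-global minimizer. The implied constant is absolute.

The proof has two main ingredients. The dual solution extends to complex noise variances in discs of explicit radius, and few such discs are needed to reach a global minimizer. Our use of local norms follows interior-point theory [14], and power series steps along a path go back at least to [11].

### Limits of convexity and of tractability

Theorem 3.1 gives exact convexity conditions and shows that the objective is never globally convex if $\tilde r<1$. Theorem 3.4 shows that the factor $\eta^{-1/2}$ in (1.1) has the optimal exponent under the strong exponential time hypothesis. It also shows that the problem is NP-hard for $r<1$.

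### Outline

Section 2 recalls the model and the known results. Section 3 describes the initialization and states our theorems, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1. Notation and nomenclature

We write $\|\cdot\|$ for the Euclidean norm and $D_{\mathbf c}=\operatorname{diag}(\mathbf c)$. Scalar functions act on vectors componentwise. An *$\varepsilon$-minimizer* of a function is a point whose value exceeds the global infimum by at most $\varepsilon$.

### 2.2. The hierarchical Bayesian model

Let $\mathrm{GG}(r,\beta,\vartheta)$ have density proportional to $\theta^{r\beta-1}e^{-(\theta/\vartheta)^r}$, where $r\neq0$ and $\beta,\vartheta>0$. The model of [8] is
$$\mathbf y|\mathbf x,\nu\sim\mathcal N(F\mathbf x,\nu I),\quad R\mathbf x|\boldsymbol\theta\sim\mathcal N(\mathbf 0,D_{\boldsymbol\theta}),\quad \theta_i\overset{\rm ind}\sim\mathrm{GG}(r,\beta,\vartheta_i),\quad\nu\sim\mathrm{GG}(\tilde r,\tilde\beta,\tilde\vartheta).$$
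Set $\eta=r\beta-3/2$ and $\tilde\eta=\tilde r\tilde\beta-(M+2)/2$. The MAP estimates are the global minimizers, over $\mathbf x\in\mathbb R^N$ and positive $\boldsymbol\theta,\nu$, of
$$\mathcal G(\mathbf x,\boldsymbol\theta,\nu)=\frac{\|F\mathbf x-\mathbf y\|^2}{2\nu}+\Big(\frac\nu{\tilde\vartheta}\Big)^{\tilde r}-\tilde\eta\log\nu+\sum_{i=1}^K\Big[\frac{[R\mathbf x]_i^2}{2\theta_i}+\Big(\frac{\theta_i}{\vartheta_i}\Big)^r-\eta\log\theta_i\Big].$$
Throughout, we assume the common kernel condition $\ker F\cap\ker R=\{\mathbf 0\}$ and write $d=\operatorname{dist}(\mathbf y,\operatorname{col}F)$.

### 2.3. MAP estimation and the IAS algorithm

Starting from $\mathbf x^{(0)}$, the IAS algorithm of [8] repeatedly minimizes $\mathcal G$ over $\boldsymbol\theta$, then $\nu$, then $\mathbf x$. The $\mathbf x$-update is a least squares problem with normal matrix
$$\nu^{-1}F^TF+R^TD_{\boldsymbol\theta}^{-1}R.\tag{2.1}$$
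With $s=\|F\mathbf x-\mathbf y\|$, the $\nu$-update $\nu^\star(s)$ solves
$$\frac{s^2}{2\nu}=\tilde r\Big(\frac\nu{\tilde\vartheta}\Big)^{\tilde r}-\tilde\eta.\tag{2.2}$$
The left side is nonincreasing in $\nu$ and the right side is strictly increasing. Comparing their limits shows that $\nu^\star(s)$ exists for all $s\ge d$ exactly when
$$\tilde r\tilde\eta>0\quad\text{or}\quad d>0.\tag{2.3}$$
It is then unique, continuous, and increasing in $s$. Condition (2.3) always holds if $\tilde r<0$.

Our bounds involve the explicitly computable quantities
$$\nu_{\min}=\nu^\star(d),\qquad\nu_{\max}=\nu^\star(\|\mathbf y\|),\qquad L=\log\frac{\nu_{\max}}{\nu_{\min}},\qquad A=\frac{\|\mathbf y\|^2}{2\nu_{\max}}.$$
If $\tilde r<0$, then (2.2) gives $A<|\tilde\eta|=M/2+1+|\tilde r|\tilde\beta$. If $\tilde r=-1$, then also
$$\nu^\star(s)=\frac{\tilde\vartheta+s^2/2}{|\tilde\eta|},\qquad L\le\log\Big(1+\frac{\|\mathbf y\|^2}{2\tilde\vartheta}\Big).\tag{2.4}$$

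### 2.4. Existing convexity and convergence results

**Theorem 2.1** ([8, Section 3.4]). *If $r,\tilde r\ge1$ and $\eta,\tilde\eta>0$, then $\mathcal G$ is strictly convex and IAS converges to its unique minimizer. If $r,\tilde r<1$ and $r\eta,\tilde r\tilde\eta>0$, then $\mathcal G$ is locally convex wherever*
$$\theta_i<\vartheta_i\Big(\frac{\eta}{r|r-1|}\Big)^{1/r}\ \text{ for all } i\quad\text{and}\quad\nu<\tilde\vartheta\Big(\frac{\tilde\eta}{\tilde r|\tilde r-1|}\Big)^{1/\tilde r}.$$
*Without convexity, the IAS iterates remain bounded and their limit points are stationary.*

## 3. Globally optimal sparsity-promoting solvers

In Sections 3.1 and 3.2 we assume $r\ge1$, $\eta>0$, and (2.3). There, and in Appendices A and B, we also take $\vartheta_i=\tilde\vartheta=1$. This is achieved by rescaling $\boldsymbol\theta$, $\nu$, $F$, $\mathbf y$, and the rows of $R$, which shifts $\mathcal G$ by a constant and preserves $A$ and $L$.

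### 3.1. Reduction to the noise variance

Let $g(\theta)=\theta^r-\eta\log\theta$ and $h(\nu)=\nu^{\tilde r}-\tilde\eta\log\nu$, and define
$$\phi(z)=\min_{\theta>0}\Big\{\frac{z^2}{2\theta}+g(\theta)\Big\}-\min g.$$
The minimizer $\theta=\theta^\star(z)$ is the unique solution of $z^2/(2\theta^2)=g'(\theta)$ and is real-analytic in $z$. Hence $\phi$ is even, real-analytic, and nonnegative, with $\phi(0)=0$.

For $w=\phi'(z)$ we have $z=w\theta$ and $g'(\theta)=w^2/2$. Differentiating these identities gives $\phi''(z)=(\theta+w^2/g''(\theta))^{-1}>0$. The inverse $\zeta$ of $\phi'$ is therefore defined on $\mathcal W=\{w:w^2/2\in g'((0,\infty))\}$ and satisfies
$$\zeta(w)=w\theta,\qquad\zeta'(w)=\theta+\frac{w^2}{g''(\theta)},\qquad\text{where }g'(\theta)=\frac{w^2}2.\tag{3.1}$$

For fixed $\nu$, the function
$$J_\nu(\mathbf x)=\frac{\|F\mathbf x-\mathbf y\|^2}{2\nu}+\sum_{i=1}^K\phi([R\mathbf x]_i)$$
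is coercive and has a positive definite Hessian. Let $\mathbf x(\nu)$ be its minimizer and $V(\nu)$ its minimum. Up to a constant, $\min_{\mathbf x,\boldsymbol\theta}\mathcal G$ equals the *profile*
$$P(\nu)=V(\nu)+h(\nu).$$
We work with the dual variables $\mathbf p(\nu)=(\mathbf u(\nu),\mathbf w(\nu))$, given by
$$\mathbf u(\nu)=\frac{\mathbf y-F\mathbf x(\nu)}\nu,\qquad\mathbf w(\nu)=\phi'(R\mathbf x(\nu)).$$
They lie in $\mathcal S=\ker B^T$, where $B=\begin{bmatrix}F\\-R\end{bmatrix}$. Moreover, $V'(\nu)=-\|\mathbf u(\nu)\|^2/2$.

### 3.2. Initialization by continuation

An *anchor* is a pair $(\nu_0,\mathbf p_0)$ with $\nu_0>0$, $\mathbf p_0=(\mathbf u_0,\mathbf w_0)\in\mathcal S$, and $\mathbf w_0\in\mathcal W^K$. It determines weights $\mathbf c=\zeta'(\mathbf w_0)$, a matrix $H=\operatorname{diag}(\nu_0I,D_{\mathbf c})$, a norm $\|\mathbf p\|_H=\|H^{1/2}\mathbf p\|$, and linear maps
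$$X\mathbf f=\operatorname*{argmin}_{\mathbf x}\|H^{-1/2}(B\mathbf x-\mathbf f)\|,\qquad Q\mathbf f=H^{-1}(\mathbf f-BX\mathbf f).$$
Evaluating both maps takes one *least squares solve*. Its normal matrix is (2.1) with $(\nu,\boldsymbol\theta)$ replaced by $(\nu_0,\mathbf c)$.

The *cell* of the anchor is the interval $\mathcal I=[(1-\rho/2)\nu_0,\nu_0]$, where
$$\gamma=\frac{\sqrt\eta}{130r},\qquad\sigma=\gamma+\sqrt{\nu_0}\,\|\mathbf u_0\|,\qquad\rho=\frac\gamma{4\sigma}\le\frac14.$$

#### 3.2.1. Correcting the dual variables

For $\mathbf p=(\mathbf u,\mathbf w)$, let $\mathbf f_\nu(\mathbf p)=(\mathbf y-\nu\mathbf u,-\zeta(\mathbf w))$. The *correction steps at $\nu$* start from $\mathbf p^0=\mathbf p_0$ and compute
$$\mathbf x^k=X\mathbf f_\nu(\mathbf p^{k-1}),\qquad\mathbf p^k=\mathbf p^{k-1}+Q\mathbf f_\nu(\mathbf p^{k-1}).\tag{3.2}$$

#### 3.2.2. Minimizing over a cell

For $j=1,\dots,n$, compute
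$$(\mathbf u_j,\mathbf w_j)=-Q(\mathbf u_{j-1},\mathbf z_j),\tag{3.3}$$
where $\mathbf z_j$ is the coefficient of $t^j$ in $\zeta(\mathbf w_0+\dots+\mathbf w_{j-1}t^{j-1})$. With $\hat{\mathbf u}(\nu)=\sum_{j=0}^n\mathbf u_j(\nu-\nu_0)^j$, choose
$$\hat\nu\in\operatorname*{argmin}_{\nu\in\mathcal I}\Big\{h(\nu)+\frac12\int_\nu^{\nu_0}\|\hat{\mathbf u}(t)\|^2\,dt\Big\}.\tag{3.4}$$

**Algorithm 3.1** (Initialization of IAS with tolerance $\varepsilon>0$).

1. Set $n=\lceil\log_2(4+\eta/\varepsilon)\rceil$ and $m=1+\lfloor16(L+(8+L)\sqrt A/\gamma)\rfloor$.
2. Let $\nu_{\rm start}=(1+32A/\gamma^2)\nu_{\max}$. From the anchor $(\nu_{\rm start},\mathbf 0)$, take $n$ correction steps at $\nu_{\rm start}$. Make $(\nu_{\rm start},\mathbf p^n)$ the anchor.
3. Repeat $m$ times:
   - Compute $\hat\nu$ from (3.3) and (3.4).
   - Take $n$ correction steps at $\hat\nu$ and record the candidate $(\mathbf x^n,\theta^\star(R\mathbf x^n),\hat\nu)$.
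   - Take $n$ correction steps at the left endpoint $\nu$ of the cell. Make $(\nu,\mathbf p^n)$ the new anchor.
4. Return as $\mathbf x^{(0)}$ the first component of the candidate with the smallest value of $\mathcal G$.

### 3.3. Convexity and convergence

We state the results for general scales $\vartheta_i,\tilde\vartheta$.

#### 3.3.1. Convexity

**Theorem 3.1.** *Let the hyper-parameters be arbitrary and fix $(\boldsymbol\theta,\nu)$. The Hessian of $\mathcal G$ at $(\mathbf x,\boldsymbol\theta,\nu)$ is positive definite for every $\mathbf x$ if and only if*
$$\eta+r(r-1)(\theta_i/\vartheta_i)^r>0,\qquad i=1,\dots,K,\tag{3.5}$$
*and*
$$\tilde\eta+\tilde r(\tilde r-1)(\nu/\tilde\vartheta)^{\tilde r}+d^2/\nu>0.\tag{3.6}$$
*The same holds for positive semidefiniteness and weak inequalities. In particular, if $r<1$ or $\tilde r<1$, then $\mathcal G$ is not globally convex for any data.*

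*Proof.* See Appendix A. ∎

Dropping the term $d^2/\nu$ recovers the conditions of Theorem 2.1. For $\tilde r=-1$, this term raises the threshold for $\nu$ from $2\tilde\vartheta/|\tilde\eta|$ to $(2\tilde\vartheta+d^2)/|\tilde\eta|$. When $d>0$, the new threshold stays positive in the uninformative limit $\tilde\vartheta\to0$.

#### 3.3.2. Convergence

**Theorem 3.2.** *Let $r\ge1$ and $\eta>0$, and let the noise hyper-prior be any one satisfying (2.3).*

1. *$\mathcal G$ attains its minimum and has finitely many stationary points. From every initialization, the IAS iterates converge to one of them.*
2. *If (3.6) holds on $[\nu_{\min},\nu_{\max}]$, then the MAP estimate is unique and IAS converges to it from every initialization.*
3. *Whether or not (3.6) holds, for every $\varepsilon>0$ Algorithm 3.1 uses*
$$(3m+1)n\le C\,r\,(1+L)\sqrt{1+A/\eta}\;\log(2+\eta/\varepsilon)\tag{3.7}$$
*least squares solves, where $C$ is an absolute constant. Started from its output, IAS converges to a stationary point at which $\mathcal G\le\min\mathcal G+\varepsilon$.*
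4. *Let $\Delta\in(0,\infty]$ be the gap between $\min\mathcal G$ and the next stationary value, with $\Delta=\infty$ if there is none. If $\varepsilon<\Delta$, then the limit in part 3 is a MAP estimate.*

*Proof.* See Appendix B. ∎

Part 2 contains the convex case of Theorem 2.1. It also covers $\tilde r=-1$ whenever $\|\mathbf y\|^2<2d^2+2\tilde\vartheta$. Convergence of the whole sequence, as in part 1, was anticipated without proof in [8].

The main advance is in parts 3 and 4, which hold however many local minima there are. For $r=1$, $\tilde r=-1$, and $\tilde\beta=1$, we have $A<M/2+2$, so (2.4) and (3.7) give (1.1). The gap $\Delta$ is not known in advance, but the cost depends on it only logarithmically.

**Remark 3.3** (Cost model). We count least squares solves in exact arithmetic. At most $m+1$ distinct matrices occur, so the number of factorizations is independent of $\varepsilon$. The remaining work per cell consists of products with $F$ and $R$, componentwise function evaluations and power series arithmetic of order $n$, and the scalar problem (3.4). Like the variance updates of IAS, this scalar problem is treated as exactly solvable. Its critical points satisfy $\nu\|\hat{\mathbf u}(\nu)\|^2/2+\tilde\eta=\tilde r\nu^{\tilde r}$. For $\tilde r=-1$ this is a polynomial equation of degree at most $2n+2$.

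#### 3.3.3. Sharpness

Call $\mathbf x$ an *$\varepsilon$-solution* if $\min_{\boldsymbol\theta,\nu}\mathcal G(\mathbf x,\boldsymbol\theta,\nu)\le\min\mathcal G+\varepsilon$. The strong exponential time hypothesis (SETH) [7] asserts that there is no $\delta>0$ such that, for every $k$, $k$-SAT on $n$ variables can be solved in time $2^{(1-\delta)n}n^{\mathcal O(1)}$. The next theorem concerns the running time of arbitrary algorithms on rational inputs of bit length $S$.

**Theorem 3.4.**

1. *Let $r=1$, $\tilde r=-1$, $\tilde\beta=1$, $\vartheta_i=1/18$, $\tilde\vartheta=1/2$, and $M=2$, and let $\eta\in(0,1)$ be part of the input. Under SETH, there is no $\delta\in(0,1/2)$ for which an $\eta$-solution can always be computed in time $\eta^{-1/2+\delta}S^{\mathcal O(1)}$.*
2. *Let $M=1$ and $\vartheta_i=\tilde\vartheta=1$, and fix any hyper-parameters with $r<1$, $r\eta>0$, and $\tilde r\tilde\eta>0$. For some constant $\varepsilon>0$, computing an $\varepsilon$-solution is NP-hard.*

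*Proof.* See Appendix C. ∎

The particular scales in part 1 only simplify the formulas. Part 2 adapts to this model the known hardness of concave penalties, see, e.g., [4].

## 4. Summary

Global convexity of $\mathcal G$ requires both $r\ge1$ and $\tilde r\ge1$, but global MAP estimation at a linear rate requires only $r\ge1$ and $\eta>0$. The standard uninformative noise hyper-prior can therefore be used with a guarantee of global optimality, for any forward operator and sparsifying transform satisfying the common kernel condition. The constants in Algorithm 3.1 are conservative, and we have not tested it numerically. Adaptive cell sizes and inexact least squares solves are natural next steps.

## Appendix A. Proof of Theorem 3.1

As in [2, 8], completing squares shows that the second derivative of $\mathcal G$ in the direction $(\boldsymbol\xi,\mathbf v,\omega)$ is
$$\frac1\nu\Big\|F\boldsymbol\xi-\frac\omega\nu(F\mathbf x-\mathbf y)\Big\|^2+\omega^2h''(\nu)+\sum_i\frac1{\theta_i}\Big([R\boldsymbol\xi]_i-\frac{v_i}{\theta_i}[R\mathbf x]_i\Big)^2+\sum_iv_i^2g''(\theta_i).\tag{A.1}$$
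Projecting onto $(\operatorname{col}F)^\perp$ bounds the first term below by $\omega^2d^2/\nu^3$. Hence (A.1) is at least
$$\omega^2\big(h''(\nu)+d^2/\nu^3\big)+\sum_iv_i^2g''(\theta_i).$$
The coefficients here are positive multiples of the left sides of (3.6) and (3.5). The weak inequalities therefore give semidefiniteness. Under the strict ones, (A.1) can vanish only if $\omega=0$ and $\mathbf v=\mathbf 0$. Then $F\boldsymbol\xi=\mathbf 0$ and $R\boldsymbol\xi=\mathbf 0$, so $\boldsymbol\xi=\mathbf 0$.

Conversely, $\partial_{\theta_i}^2\mathcal G=g''(\theta_i)$ at $\mathbf x=\mathbf 0$, and $\partial_\nu^2\mathcal G=h''(\nu)+d^2/\nu^3$ at any minimizer of $\|F\mathbf x-\mathbf y\|$. This proves necessity.

Finally, if $r<1$, the left side of (3.5) is negative for large $\theta_i$, where we use that $r<0$ implies $\eta<0$. The same argument applies to (3.6). ∎

## Appendix B. Proof of Theorem 3.2

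We first locate the stationary points, then analyze a single cell, and then count the cells. Put $E(\nu)=\nu\|\mathbf u(\nu)\|^2/2=-\nu V'(\nu)$. Since $\phi\ge0$ and $\phi(0)=0$,
$$E(\nu)=\frac{\|F\mathbf x(\nu)-\mathbf y\|^2}{2\nu}\le V(\nu)\le J_\nu(\mathbf 0)=\frac{\|\mathbf y\|^2}{2\nu}=\frac{A\nu_{\max}}\nu.\tag{B.1}$$

**Lemma B.1.** *The sublevel sets of $\mathcal G$ are compact. There are finitely many stationary points, and each has $\nu\in[\nu_{\min},\nu_{\max}]$.*

*Proof.* We have $\mathcal G\ge d^2/(2\nu)+h(\nu)+\sum_ig(\theta_i)$. Both $g$ and, by (2.3), the function $d^2/(2\nu)+h(\nu)$ tend to $+\infty$ at $0$ and at $\infty$. On a sublevel set, the variances therefore stay in a compact subset of $(0,\infty)$. Then $F\mathbf x$ and $R\mathbf x$ are bounded, and so is $\mathbf x$.

A point is stationary exactly when $\boldsymbol\theta=\theta^\star(R\mathbf x)$, $\mathbf x=\mathbf x(\nu)$, and $P'(\nu)=0$. The last equation says that $\nu=\nu^\star(\|F\mathbf x(\nu)-\mathbf y\|)$, which lies in $[\nu_{\min},\nu_{\max}]$ by (B.1). By the implicit function theorem, $P'$ is real-analytic on $(0,\infty)$. Since all its zeros lie in a compact interval, there are finitely many. ∎

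**Lemma B.2.** *Let $w_0\in\mathcal W$ and $c=\zeta'(w_0)$. The real points of the complex disc $|w-w_0|\le\gamma/\sqrt c$ belong to $\mathcal W$. The function $\zeta$ extends holomorphically to a neighborhood of this disc, and $|\zeta'(w)-c|\le c/2$ on the disc.*

*Proof.* Let $g'(\theta_0)=w_0^2/2$ and $b=g''(\theta_0)$. Since $g''(\theta)=r(r-1)\theta^{r-2}+\eta\theta^{-2}$, we have $\eta\le\theta_0^2b$. By (3.1), $c=\theta_0+w_0^2/b$.

Both terms of $g''$ have nonnegative coefficients and exponents of modulus at most $2r$. For complex $\theta$ with $|\theta-\theta_0|\le\theta_0/(6r)$, the binomial series and Bernoulli's inequality give
$$|g''(\theta)-b|\le b\big[(1-\tfrac1{6r})^{-2r}-1\big]\le b/2.$$
If $|q-g'(\theta_0)|<\theta_0b/(12r)$, the map $\theta\mapsto\theta-(g'(\theta)-q)/b$ is thus a $\frac12$-contraction of that disc into itself. Its fixed point $\Theta(q)$ solves $g'(\Theta)=q$, is holomorphic in $q$, and is positive for real $q$. It satisfies
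$$|\Theta(q)-\theta_0|\le2|q-g'(\theta_0)|/b.$$

Now let $|t|\le10\gamma/\sqrt c=\sqrt{\eta/c}/(13r)$. From $w_0^2\le cb$ and $\theta_0\le c$ we obtain
$$|w_0t|\le\frac{\theta_0b}{13r},\qquad\frac{|t|^2}2\le\frac{\theta_0b}{338r}.$$
Since $\frac1{13}+\frac1{338}<\frac1{12}$, the formula $\zeta(w)=w\,\Theta(w^2/2)$ defines the extension at $w=w_0+t$, and such $w$ lie in $\mathcal W$ when they are real. Furthermore,
$$|\zeta(w_0+t)-\zeta(w_0)|\le|t||\Theta|+|w_0||\Theta-\theta_0|\le|t|\Big(\frac{7\theta_0}6+\frac{2w_0^2}b+\frac{|w_0t|}b\Big)\le2c|t|.$$
Apply Cauchy's coefficient estimate to $(\zeta(w_0+t)-\zeta(w_0))/t$. For $|t|\le\gamma/\sqrt c$, it yields
$$|\zeta'(w_0+t)-c|\le2c\sum_{j\ge1}(j+1)10^{-j}=\tfrac{38}{81}c<c/2.\qquad∎$$

Define the *defect* of an anchor by
$$\lambda=\|Q\mathbf f_{\nu_0}(\mathbf p_0)\|_H=\min_{\mathbf x}\|H^{-1/2}(\mathbf f_{\nu_0}(\mathbf p_0)-B\mathbf x)\|.\tag{B.2}$$

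**Lemma B.3.** *Let $(\nu_0,\mathbf p_0)$ be an anchor with cell $\mathcal I$ and defect $\lambda\le\gamma/4$, and let $n\ge2$.*

*(a) For $\nu\in\mathcal I$, we have $\|\mathbf p(\nu)-\mathbf p_0\|_H\le\gamma$.*

*(b) For $\nu\in\mathcal I$, the steps (3.2) are well defined and $J_\nu(\mathbf x^n)\le V(\nu)+4^{-n}\gamma^2$. Moreover, $(\nu,\mathbf p^n)$ is an anchor with defect at most $2^{-n}\gamma$.*

*(c) If $\lambda\le2^{-n}\gamma$, then $P(\hat\nu)\le\min_{\mathcal I}P+2^{-n}\gamma^2$.*

*Proof.* The matrix $H^{1/2}QH^{1/2}$ is a real orthogonal projection. Also, $Q$ has range $\mathcal S$ and kernel $\operatorname{col}B$, and $QH\mathbf q=\mathbf q$ for $\mathbf q\in\mathcal S$. Let $\mathcal B$ be the closed $\|\cdot\|_H$-ball of radius $\gamma$ about $\mathbf p_0$ in the complexification of $\mathcal S$.

Let $\nu$ be complex with $|\nu-\nu_0|\le\rho\nu_0$. By Lemma B.2, the map $T_\nu(\mathbf p)=\mathbf p+Q\mathbf f_\nu(\mathbf p)$ is holomorphic near $\mathcal B$. Its derivative along $\mathcal S$ is
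$$Q\big(H-\operatorname{diag}(\nu I,D_{\zeta'(\mathbf w)})\big),$$
which has norm at most $1/2$ with respect to $\|\cdot\|_H$. In addition,
$$\|T_\nu(\mathbf p_0)-\mathbf p_0\|_H\le\lambda+\rho\sqrt{\nu_0}\|\mathbf u_0\|\le\gamma/2.$$
Thus $T_\nu$ is a $\frac12$-contraction of $\mathcal B$ into itself. The same estimates apply to $\tilde T_\nu=T_\nu-Q\mathbf f_{\nu_0}(\mathbf p_0)$.

(a) For real $\nu$, the fixed point $\mathbf p=(\mathbf u,\mathbf w)$ of $T_\nu$ is real, and $\mathbf f_\nu(\mathbf p)=B\mathbf x$ for some $\mathbf x$. This means $\mathbf u=(\mathbf y-F\mathbf x)/\nu$ and $\mathbf w=\phi'(R\mathbf x)$. The condition $B^T\mathbf p=\mathbf 0$ then reads $\nabla J_\nu(\mathbf x)=\mathbf 0$. Hence $\mathbf p(\nu)=\mathbf p\in\mathcal B$.

(b) By contraction,
$$\|\mathbf p^k-\mathbf p^{k-1}\|_H\le2^{-k}\gamma,\qquad\|\mathbf p^k-\mathbf p_0\|_H\le(1-2^{-k})\gamma.\tag{B.3}$$
By Lemma B.2, $(\nu,\mathbf p^n)$ is an anchor whose weight matrix is at least $H/2$. By (B.2), its defect is at most $\sqrt2\|\mathbf p^{n+1}-\mathbf p^n\|_H\le2^{-n}\gamma$.

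Write $\mathbf p^{n-1}=(\mathbf u,\mathbf w)$ and $\mathbf p^n-\mathbf p^{n-1}=(\mathbf u',\mathbf w')$. Convexity gives, for all $\mathbf x$,
$$J_\nu(\mathbf x)\ge\mathbf u^T(\mathbf y-F\mathbf x)-\frac\nu2\|\mathbf u\|^2+\sum_i\Big[\phi(\zeta(w_i))+w_i\big([R\mathbf x]_i-\zeta(w_i)\big)\Big].\tag{B.4}$$
Since $F^T\mathbf u=R^T\mathbf w$, the right side is independent of $\mathbf x$, and so is at most $V(\nu)$. By (3.2),
$$\mathbf y-F\mathbf x^n=\nu\mathbf u+\nu_0\mathbf u',\qquad R\mathbf x^n=\zeta(\mathbf w)+D_{\mathbf c}\mathbf w'.$$
By (B.3), $\sqrt{c_i}\,(|w_i-w_{0,i}|+2|w_i'|)\le\gamma$. Therefore $\zeta'\ge c_i/2$ between $w_i$ and $w_i+2w_i'$. The image of this segment under $\zeta$ contains the segment from $\zeta(w_i)$ to $[R\mathbf x^n]_i$, so $\phi''\le2/c_i$ on the latter. At $\mathbf x^n$, the two sides of (B.4) consequently differ by at most
$$\frac{\nu_0^2\|\mathbf u'\|^2}{2\nu}+\sum_ic_i(w_i')^2\le\|\mathbf p^n-\mathbf p^{n-1}\|_H^2\le4^{-n}\gamma^2.$$

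(c) The fixed point $\tilde{\mathbf p}(\nu)\in\mathcal B$ of $\tilde T_\nu$ is a uniform limit of holomorphic iterates, so it is holomorphic for $|\nu-\nu_0|<\rho\nu_0$. It satisfies $\tilde{\mathbf p}(\nu_0)=\mathbf p_0$ and
$$Q\mathbf f_\nu(\tilde{\mathbf p}(\nu))=Q\mathbf f_{\nu_0}(\mathbf p_0).$$
Let $\mathbf p_j=(\mathbf u_j,\mathbf w_j)\in\mathcal S$ be its Taylor coefficients at $\nu_0$. For $j\ge1$, the coefficient of $(\nu-\nu_0)^j$ in $\mathbf f_\nu(\tilde{\mathbf p}(\nu))$ is $-H\mathbf p_j-(\mathbf u_{j-1},\mathbf z_j)$. Applying $Q$ shows that the $\mathbf p_j$ are exactly the vectors computed in (3.3).

Cauchy's estimate gives $\|\mathbf p_j\|_H\le\gamma(\rho\nu_0)^{-j}$ for $j\ge1$. The Taylor remainder of order $n$ is thus at most $2^{-n}\gamma$ on $\mathcal I$. The two contractions differ by a vector of norm $\lambda$, so $\|\tilde{\mathbf p}(\nu)-\mathbf p(\nu)\|_H\le2\lambda$. Together with (a), this gives on $\mathcal I$
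$$\sqrt{\nu_0}\|\hat{\mathbf u}(\nu)-\mathbf u(\nu)\|\le3\cdot2^{-n}\gamma\le\sigma,\qquad\sqrt{\nu_0}\|\mathbf u(\nu)\|\le\sigma.$$
Since $\mathcal I$ has length $\nu_0\gamma/(8\sigma)$,
$$\frac12\int_{\mathcal I}\big|\|\hat{\mathbf u}\|^2-\|\mathbf u\|^2\big|\,d\nu\le\frac12\cdot\frac\gamma{8\sigma}\cdot3\cdot2^{-n}\gamma\cdot3\sigma\le2^{-n}\gamma^2.$$
As $P'=h'-\|\mathbf u\|^2/2$, the difference between $P$ and the objective in (3.4) varies by at most $2^{-n}\gamma^2$ on $\mathcal I$. This proves (c). ∎

The initial anchor $(\nu_{\rm start},\mathbf 0)$ has defect at most $\|\mathbf y\|/\sqrt{\nu_{\rm start}}\le\gamma/4$. By Lemma B.3(b) and induction, every anchor in step 3 of Algorithm 3.1 has defect at most $2^{-n}\gamma\le\gamma/4$.

Cells are short where $E$ is large. The next lemma uses global optimality to bound the average of $E$ along the part of the path that must be traversed.

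**Lemma B.4.** *Every global minimizer $\bar\nu$ of $P$ lies in one of the $m$ cells of Algorithm 3.1.*

*Proof.* On a cell, Lemma B.3(a) and $\nu_0\le2\nu$ give
$$\sigma\le2\gamma+\sqrt{\nu_0}\|\mathbf u(\nu)\|\le2\gamma+2\sqrt{E(\nu)}.$$
Since $\int_{\mathcal I}d\nu/\nu\ge\gamma/(8\sigma)$, it follows that
$$\int_{\mathcal I}\Big(1+\frac{\sqrt E}\gamma\Big)\frac{d\nu}\nu\ge\frac1{16}.\tag{B.5}$$

We bound the same integral over $[\bar\nu,\nu_{\rm start}]$. By Lemma B.1, $\bar\nu\in[\nu_{\min},\nu_{\max}]$. By (2.2), $\nu h'(\nu)\le A$ for $\nu\le\nu_{\max}$. Hence $P(\bar\nu)\le P(\nu_{\max})$ implies
$$\int_{\bar\nu}^{\nu_{\max}}E\,\frac{d\nu}\nu=V(\bar\nu)-V(\nu_{\max})\le h(\nu_{\max})-h(\bar\nu)\le AL.$$
The Cauchy–Schwarz inequality and (B.1) now give, respectively,
$$\int_{\bar\nu}^{\nu_{\max}}\sqrt E\,\frac{d\nu}\nu\le L\sqrt A,\qquad\int_{\nu_{\max}}^\infty\sqrt E\,\frac{d\nu}\nu\le2\sqrt A.$$
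From $\log(1+t^2)\le t$ for $t\ge0$ we also get $\log(\nu_{\rm start}/\bar\nu)\le L+6\sqrt A/\gamma$. Altogether,
$$\int_{\bar\nu}^{\nu_{\rm start}}\Big(1+\frac{\sqrt E}\gamma\Big)\frac{d\nu}\nu\le L+(8+L)\frac{\sqrt A}\gamma<\frac m{16}.$$
By (B.5), the $m$ cells cannot all lie in $[\bar\nu,\nu_{\rm start}]$. They are adjacent intervals descending from $\nu_{\rm start}$, so one of them contains $\bar\nu$. ∎

*Proof of Theorem 3.2.* (1) Lemma B.1 gives the first sentence. One IAS sweep is a continuous map $\Phi$ of $\mathbf a=(\mathbf x,\boldsymbol\theta,\nu)$. Each block has a unique minimizer, so $\mathcal G(\Phi(\mathbf a))<\mathcal G(\mathbf a)$ unless $\Phi(\mathbf a)=\mathbf a$. Fixed points of $\Phi$ are stationary.

The iterates lie in a compact set and their objective values converge. By continuity, every limit point is fixed by $\Phi$. Compactness then shows that the differences of successive iterates tend to zero, so the set of limit points is connected. Being finite, it is a single point.

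(2) By Theorem 3.1, $\mathcal G$ is strictly convex on the convex set $\{\nu_{\min}\le\nu\le\nu_{\max}\}$, which contains all stationary points. There is thus only one, and part 1 applies.

(3) Step 2 takes $n$ solves and each cell takes $3n$. The definitions of $m$, $n$, and $\gamma$ give (3.7). By Lemmas B.3 and B.4, the candidate from a cell containing $\bar\nu$ satisfies
$$\mathcal G-\min\mathcal G\le2^{-n}\gamma^2+4^{-n}\gamma^2\le2^{-n}\eta\le\varepsilon.$$
The returned candidate is at least as good. The first two IAS updates minimize $\mathcal G(\mathbf x^{(0)},\cdot,\cdot)$, and no later update increases $\mathcal G$. Part 1 completes the argument.

(4) By part 1, $\Delta>0$. A stationary point with value below $\min\mathcal G+\Delta$ is a global minimizer. ∎

## Appendix C. Proof of Theorem 3.4

Auxiliary notation in this appendix is independent of Section 3.2. Minimize $\mathcal G$ over $\boldsymbol\theta$ and $\nu$. Up to an additive constant and a constant positive factor, the result is
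$$\mathcal J(\mathbf x)=\psi(\|F\mathbf x-\mathbf y\|)+\sum_i\chi([R\mathbf x]_i).$$
In both parts we verify the following properties, with fixed constants $c,\kappa>0$:

- $\psi$ is nondecreasing, $\psi(0)=0$, and $\psi(s)\ge c\log s$;
- $\chi$ is nonnegative and $\kappa$-Lipschitz, and $\chi(0)=0$.

One extra measurement then allows affine arguments in the penalty.

**Lemma C.1.** *Let $\mathcal J_0(\boldsymbol\xi)=\psi(\|F_0\boldsymbol\xi\|)+\sum_i\chi([R_0\boldsymbol\xi+\mathbf a]_i)$ with $R_0$ injective. Let $0<\varepsilon\le1$, $U=\kappa\|\mathbf a\|_1+1$, and $\Gamma\ge Ue^{U/c}/\varepsilon$. For $\mathbf x=(\boldsymbol\xi,t)$, define*
$$F\mathbf x-\mathbf y=(F_0\boldsymbol\xi,\Gamma(t-1)),\qquad R\mathbf x=R_0\boldsymbol\xi+t\mathbf a.$$
*Then the common kernel condition holds. If $(\boldsymbol\xi,t)$ is an $\varepsilon$-minimizer of $\mathcal J$, then $\boldsymbol\xi$ is a $2\varepsilon$-minimizer of $\mathcal J_0$.*

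*Proof.* The kernel condition is immediate. Since $\mathcal J(\cdot,1)=\mathcal J_0$, we have $\mathcal J(\boldsymbol\xi,t)\le\inf\mathcal J_0+\varepsilon\le U$. Hence $\Gamma|t-1|\le e^{U/c}$, and
$$\mathcal J_0(\boldsymbol\xi)\le\mathcal J(\boldsymbol\xi,t)+\kappa\|\mathbf a\|_1|t-1|\le\inf\mathcal J_0+2\varepsilon.\qquad∎$$

If $\|\mathbf a\|_1$ and $\log(1/\varepsilon)$ are polynomially bounded, then $\Gamma$ can be chosen with polynomial bit length.

### Proof of part 1

As in [10, 15], we encode discrete choices in the digits of one linear form. We use large digits to obtain the sharp exponent, and multiply them to suit the logarithmic loss.

**Step 1: The reduced objective.** After division by $6$, we have $\psi(s)=\frac12\log(1+s^2)$ and
$$\chi(z)=\tfrac16\big[2(\theta-\eta)-\eta\log(\theta/\eta)\big],\qquad\theta=\eta/2+\sqrt{\eta^2/4+9z^2}.$$
Here $\chi'(z)=3z/\theta$ and $\eta/2+3|z|\le\theta\le\eta+3|z|$. The listed properties thus hold with $c=\kappa=1$, and
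$$0\le|z|-\chi(z)\le\eta\log(2+|z|/\eta)\le\eta+|z|/2.\tag{C.1}$$

**Step 2: Encoding a formula.** Fix $k$ and a block length $b$. Below, "polynomial" means polynomial in $n$ for these fixed values. Given a $k$-CNF formula in $n\ge2$ variables, split the variables into $q=\lceil n/b\rceil$ blocks, padding the last if necessary. Identify the assignments of a block with $\{0,\dots,D-1\}$, where $D=2^b$. Put $\tau_l=(16D)^{-l}$.

For each block $l$, let $\boldsymbol\pi^l$ be the law of a random pair $(X_l,Y_l)\in\{0,\dots,D-1\}\times\{0,1\}$. Then $\boldsymbol\pi=(\boldsymbol\pi^1,\dots,\boldsymbol\pi^q)$ ranges over a product $\Pi$ of simplices. Define the linear forms
$$\mathrm{in}_l=\mathbb E\big[1+\tau_lY_l/8\big],\qquad\mathrm{out}_l=\mathbb E\big[(1+\tau_lX_l)(1+\tau_lY_l/8)\big],$$
whose coefficients lie in $[1,2]$, and set $\mathrm{out}_{q+1}=1$. For a clause $\mathcal C$, let the linear form $s_{\mathcal C}$ be the sum of the probabilities that its literals are true. On $\Pi$, define $\Xi=\log\mathrm{out}_1+\Psi$, where
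$$\Psi=-\sum_l\mathbb E\log(1+\tau_lX_l)+\sum_l|\mathrm{in}_l-\mathrm{out}_{l+1}|+\sum_{\mathcal C}(1-s_{\mathcal C})_+.$$

If $(j_1,\dots,j_q)$ is a satisfying assignment, then $\Xi$ takes the value $0$. To see this, take $X_l=j_l$ and note that
$$1\le\prod_{i>l}(1+\tau_ij_i)\le e^{\tau_l/16}\le1+\tau_l/8.$$
We can therefore choose the law of $Y_l$ so that $\mathrm{in}_l$ equals this product. Then $\mathrm{in}_l=\mathrm{out}_{l+1}$ for all $l$, and $\Xi=0$.

For general $\boldsymbol\pi$, let $v_l=\operatorname{Var}X_l$ and let $X_l'$ be an independent copy of $X_l$. Since $X_l$ is integer-valued,
$$|\operatorname{Cov}(X_l,Y_l)|\le\tfrac12\mathbb E|X_l-X_l'|\le\tfrac12\mathbb E(X_l-X_l')^2=v_l.$$
Thus $\mathrm{out}_l/\mathrm{in}_l\ge\max\{1,\,1+\tau_l\mathbb EX_l-\tau_l^2v_l/8\}$. The logarithm is $1$-Lipschitz on $[1,\infty)$, and its second derivative is at most $-3/4$ on $[1,17/16]$. Consequently,
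$$\log\frac{\mathrm{out}_l}{\mathrm{in}_l}\ge\log(1+\tau_l\mathbb EX_l)-\frac{\tau_l^2v_l}8\ge\mathbb E\log(1+\tau_lX_l)+\frac{\tau_l^2v_l}4.$$
Summing over $l$ and using $|\log\mathrm{in}_l-\log\mathrm{out}_{l+1}|\le|\mathrm{in}_l-\mathrm{out}_{l+1}|$ gives
$$\Xi\ge\frac14\sum_l\tau_l^2v_l+\sum_{\mathcal C}(1-s_{\mathcal C})_+.\tag{C.2}$$

Let $\varepsilon_0=\tau_q^2/(16k)$ and suppose that $\Xi(\boldsymbol\pi)<\varepsilon_0$. Then $\Pr(X_l\ne X_l')\le2v_l<1/(2k)$, so the most likely value of $X_l$ has probability above $1-1/(2k)$. These values satisfy the formula, because a violated clause would have $s_{\mathcal C}<1/2$, contradicting (C.2).

**Step 3: Removing the constraints.** Write $t_+=(|t|+t)/2$ in $\Psi$ and collect the affine terms. Round their coefficients to rationals, and add a constant that makes their sum nonnegative on $\Pi$. This yields a sum $\tilde\Psi$ of absolute values of rational affine forms that, up to a constant, is within $\varepsilon_0/8$ of $\Psi$ on $\Pi$. The number of terms and the magnitudes and bit lengths of the coefficients are polynomial.

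For an unconstrained vector $\boldsymbol\xi=(\boldsymbol\xi^1,\dots,\boldsymbol\xi^q)$, let
$$Z(\boldsymbol\xi)=\sum_l\big(\|\boldsymbol\xi^l\|_1+2|\mathbf 1^T\boldsymbol\xi^l-1|\big),$$
which equals $q$ on $\Pi$. Obtain $\boldsymbol\pi\in\Pi$ from $\boldsymbol\xi$ by zeroing the negative entries and normalizing each block, taking any vertex if a block becomes zero. If block $l$ has negative mass $e_l$, then
$$\|\boldsymbol\xi^l-\boldsymbol\pi^l\|_1\le2e_l+|\mathbf 1^T\boldsymbol\xi^l-1|,\qquad\|\boldsymbol\xi^l\|_1=\mathbf 1^T\boldsymbol\xi^l+2e_l.$$
Hence $\|\boldsymbol\xi-\boldsymbol\pi\|_1\le Z(\boldsymbol\xi)-q$.

Put $\Lambda=1/\varepsilon_0$. For $s'\in[1,2]$ and real $s$,
$$\psi(\Lambda s')-\psi(\Lambda|s|)\le2(1+\log\Lambda)|s-s'|.$$
For $s\ge1/2$, this holds because $\psi(\Lambda\,\cdot)$ is $2$-Lipschitz on $[1/2,\infty)$. For $s<1/2$, it follows from $\psi(2\Lambda)\le1+\log\Lambda$.

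Choose a polynomially bounded integer $W$ that is at least $4(1+\log\Lambda)$ plus the $\ell_1$-Lipschitz constant of $\tilde\Psi$. Then
$$\mathcal J_1=\psi(\Lambda|\mathrm{out}_1|)+\tilde\Psi+WZ$$
satisfies $\mathcal J_1(\boldsymbol\pi)\le\mathcal J_1(\boldsymbol\xi)$. On $\Pi$, it is within $\varepsilon_0/8+\Lambda^{-2}/2\le\varepsilon_0/4$ of $\Xi$, up to a constant.

**Step 4: Choosing $\eta$.** Absorb the weights in $\tilde\Psi+WZ$ into the affine forms, and let $\mathcal J_0$ result from $\mathcal J_1$ by replacing each absolute value in $\tilde\Psi+WZ$ with $\chi$. Then $\mathcal J_0\le\mathcal J_1$. Lemma C.1 applies with $\varepsilon=\eta$ and gives an instance with $M=2$. An $\eta$-solution of this instance yields a $2\eta$-minimizer $\boldsymbol\xi$ of $\mathcal J_0$.

Since $\mathcal J_0(\boldsymbol\xi)\le\mathcal J_0(\mathbf 0)+2$ is polynomially bounded, (C.1) shows that every argument of $\chi$ at $\boldsymbol\xi$ is polynomially bounded. Applying (C.1) again,
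$$\mathcal J_1(\boldsymbol\pi)\le\mathcal J_1(\boldsymbol\xi)\le\min_\Pi\mathcal J_1+n^{\mathcal O(1)}\eta\log(2+1/\eta).$$
As $\log(1/\varepsilon_0)=\mathcal O(n)$, the last term is below $\varepsilon_0/2$ for $\eta=\varepsilon_0n^{-C_0}$ and a sufficiently large constant $C_0$. The instance then has polynomial bit length. If the formula is satisfiable, we obtain $\Xi(\boldsymbol\pi)<\varepsilon_0$, and Step 2 recovers a satisfying assignment.

Finally, $\eta^{-1/2}\le2^{(1+4/b)n}n^{\mathcal O(1)}$. For $b\ge4/\delta$ we have $(1-2\delta)(1+4/b)\le1-\delta$. An algorithm with running time $\eta^{-1/2+\delta}S^{\mathcal O(1)}$ would thus solve $k$-SAT in time $2^{(1-\delta)n}n^{\mathcal O(1)}$ for every $k$, contradicting SETH. ∎

### Proof of part 2

Here $\psi(s)=\min_\nu\{s^2/(2\nu)+h(\nu)\}-\min h$. By (2.2), $s\psi'(s)=s^2/\nu^\star(s)$ is increasing, so $\psi(s)\ge\psi'(1)\log s$.

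The penalty is $\chi=\phi$, defined by the formula in Section 3.1. It is even and strictly increasing on $[0,\infty)$. With $\theta=\theta^\star(z)\ge(\eta/r)^{1/r}$, we have
$$\phi'(z)=z/\theta,\qquad z^2/2=r\theta^{r+1}-\eta\theta.$$
Since $r<1$, these identities show that $\phi'$ is bounded. They also determine the growth of $\phi$ as $z\to\infty$. If $0<r<1$, then $\phi(z)$ is asymptotic to a positive multiple of $z^p$ with $p=2r/(1+r)<1$. If $r<0$, then $\phi(z)\sim2|\eta|\log z$.

Let $f(\xi)=\phi(T(\xi-1))+\phi(T(\xi+1))$. As $T\to\infty$, the ratio $f(\xi)/f(1)$ converges uniformly on $|\xi|\le1/2$. The limit is $((1-\xi)^p+(1+\xi)^p)/2^p>1$ in the first case and $2$ in the second. Moreover, $f$ is even and strictly increasing on $[1,\infty)$. We can therefore fix an integer $T$ and $\varepsilon_1\in(0,\min\{1,\phi(1/4)\}]$ such that
$$f(\xi)<\min f+\varepsilon_1\quad\Longrightarrow\quad1/2<|\xi|<5/4.$$

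We reduce from positive one-in-three satisfiability, which is NP-complete [18]. It asks for an assignment that makes exactly one variable true in each of a list of triples. For an instance with $n$ variables, let
$$\mathcal J_0(\xi_0,\dots,\xi_n)=\sum_{j=0}^nf(\xi_j)+\sum_{\text{triples }\{i,j,l\}}\phi(\xi_0+\xi_i+\xi_j+\xi_l).$$
Suppose the instance is satisfiable, and let $\xi^*$ minimize $f$. Give the value $\xi^*$ to $\xi_0$ and to the true variables, and $-\xi^*$ to the others. This shows that $\min\mathcal J_0=(n+1)\min f$.

At any point with $\mathcal J_0<\min\mathcal J_0+\varepsilon_1$, every $|\xi_j|$ then lies in $(1/2,5/4)$ and every four-term sum has modulus below $1/4$. Three terms of equal sign would force a modulus above $3/2-5/4=1/4$. Hence exactly one variable in each triple has the sign of $\xi_0$, which gives a satisfying assignment. Lemma C.1, with $F_0$ empty and $\varepsilon=\varepsilon_1/3$, completes the reduction. ∎
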